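# Limits of Event Time Annotation in the Proportional Odds Model with Strong Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Event times in health records can be annotated by fitting a proportional odds model to $n$ labeled patients. Annotation is accurate only when the effect vector $\beta$ is large, whereas existing theory holds $\beta$ fixed. We let $\|\beta\|$ grow at any rate. We assume independent censoring, exactly observed bounded features with a regular density, and a baseline log odds that has $q$ bounded derivatives and a slope bounded below after division by $\|\beta\|$. We find the minimax rate of the excess absolute prediction error on a fixed time window. It stays at $1/n$ until $\|\beta\|\asymp n^{1/(2q-1)}$ and then decreases to $n^{-q}$. Rules that use only the order of the event times never improve on $1/n$. We also find the exact range of root-$n$ consistency for $\beta$ in relative error. For $q\ge2$ it is attainable if and only if $\|\beta\|=O(n^{q-\eta})$ for some $\eta>0$. Consistency is attainable if and only if $\|\beta\|=o\{n^{q+1}(\log n)^{q-1}\}$. The lower bounds allow unlimited unlabeled data.

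**Keywords:** absolute prediction error, censoring, divided differences, minimax rate, proportional odds model, strong signal.

## 1 Introduction

Dating a clinical event by chart review is expensive, so only a few patients in a health record system can be labeled. Liang et al. (2022) proposed to date the remaining events automatically. Their procedure, MATA, extracts features from encounter records and fits a proportional odds (PO) model with a B-spline baseline. They prove that the estimated effect vector $\beta$ is root-$n$ consistent, treating the features as error free. In their simulations with true features, the spline fit has a smaller absolute prediction error (APE) than the nonparametric maximum likelihood estimator (NPMLE).

Annotation differs from risk prediction because its features may be recorded after the event, and may come close to determining its date. Under the conditions below, even an annotator who knows the model has an APE of order $1/\|\beta\|$. Precise annotation therefore requires a large $\beta$. This raises three questions. How close to the best APE can one get with $n$ labels? When does smoothing the baseline help? For how large a $\beta$ does root-$n$ consistency remain possible?

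The existing theory of the PO model concerns fixed $\beta$. It covers the NPMLE (Murphy et al., 1997), sieve estimators (Shen, 1998) and estimating equations (Cheng et al., 1995, 1997). All of these converge at the same rate, so that theory does not separate smoothed from unsmoothed fits. Growing signal strength has been studied for binary outcomes by Kuchelmeister and van de Geer (2023) and Hsu and Mazumdar (2024), whose models have no unknown baseline. Estimating $\|\beta\|$ resembles estimating the noise level in nonparametric regression. Shen et al. (2020) found the minimax rate for that problem under random design, but for an absolute loss, which does not describe the relative error when the noise vanishes. We know of no earlier minimax rates for the APE, or for the magnitude of $\beta$, that track both signal strength and baseline smoothness.

In this paper we answer the three questions under Conditions C1–C4 of Section 3, in which $q$ measures the smoothness of the baseline.

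1. The minimax excess APE has three phases (Theorem 1). For $q\ge2$, smoothness improves its order exactly when $\|\beta\|\gg n^{1/(2q-1)}$. The fitted median of the NPMLE cannot share this gain (Corollary 1).
2. The vector $\beta$ can be estimated consistently in relative error exactly when $\|\beta\|=o\{n^{q+1}(\log n)^{q-1}\}$. We determine the exponent of the rate throughout this range (Theorem 2).
3. Root-$n$ consistency in relative error extends to $\|\beta\|=O(n)$ when $q=1$. When $q\ge2$ it extends to every power of $n$ below $n^q$, but fails at $\|\beta\|=n^{q-o(1)}$, for instance at $n^q/(\log n)^{100}$ (Theorem 3).

Several of our tools are borrowed. The pairwise criterion combines pairwise comparisons (Cheng et al., 1995) with conditional logistic likelihoods summed over cut points (Baetschmann et al., 2015). Removing a smooth function by differencing goes back to Gasser et al. (1986) and Yatchew (1997). Equation (4) is of the type used by Cheng et al. (1997). One lower bound uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995), here applied in data-dependent directions of a multiscale prior. Another uses flat-topped bumps with random heights, as in Shen et al. (2020).

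Section 2 gives the model, the estimators and the accuracy measures. Section 3 states the results and Section 4 discusses their scope. All proofs are in the Appendices.

## 2 Annotation with Strong Features

Let $T$ be the event time and $C$ the follow-up time, both on the logarithmic scale. Put $X=\min(T,C)$ and $\Delta=I(T\le C)$. The feature vector is $Z=(V,W^{\sf T})^{\sf T}$, where $V$ is a scalar and $W$ has fixed dimension. The labeled data are $n$ independent copies of $(X,\Delta,C,Z)$. An unlabeled record contains $(C,Z)$.

### 2.1 Model

The PO model is $\operatorname{logit}\operatorname{pr}(T\le t\mid Z)=\log\alpha(t)+\beta^{\sf T}Z$. Write
$$\beta=-(1,b^{\sf T})^{\sf T}/\tau,\qquad \log\alpha=H/\tau,\qquad U=V+b^{\sf T}W .$$
The model then reads
$$H(T)=U+\tau\varepsilon, \tag{1}$$
where $\varepsilon$ is standard logistic and independent of $Z$. Strong features correspond to small $\tau$. Scaling the baseline with $\beta$ keeps the event times spread over a range of order one as $\tau\to0$.

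Let $g=H^{-1}$. Let $F$ and $f$ be the distribution function and density of $\varepsilon$, and put $\psi=f'/f$, so that $|\psi|\le1$. The moment generating function of $\varepsilon$ is $\mathcal M(z)=\pi z/\sin(\pi z)$.

### 2.2 Estimation

The procedures use the smoothness $q$ and a number $\sigma\le1$ with $\sigma/2\le\tau\le\sigma$. They use only patients with $C\ge2$, for whom $\min(T,2)$ is observed. In this subsection $n$ denotes the number of records supplied to a step. An estimator is set arbitrarily when its definition fails.

#### 2.2.1 Step I: Estimation of $\beta$

*(a) Pairwise comparisons.* Let $w_{ij}=\int_{-1}^1I(T_i\le t<T_j)\,dt$. Minimize the convex function
$$\frac1{n(n-1)}\sum_{i\ne j}w_{ij}\log\left[1+\exp\{\beta^{\sf T}(Z_j-Z_i)\}\right], \tag{2}$$
and write the minimizer as $-(1,\hat b^{\sf T})^{\sf T}/\hat\tau$.

*(b) Divided differences.* Fix $x\in(0,1]$ and an even integer $k\ge2$. Use the first $n'$ records, where $n'$ is an independent Poisson variable with mean $n/2$. Divide $[0,1]$ into $n$ equal cells. In a cell containing exactly $q+1$ event times, put
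$$\rho=\min_i\prod_{i'\ne i}|T_i-T_{i'}|,\qquad a_i=\rho\Big/\prod_{i'\ne i}(T_i-T_{i'}),$$
with indices running over that cell. Select the cell if $\rho\le xn^{-q}$.

For the selected cells $j=1,\dots,J$, form $\tilde V_j=\sum_ia_iV_i$ and $\tilde W_j=\sum_ia_iW_i$. Let $\hat b$ minimize $\sum_j(\tilde V_j+b^{\sf T}\tilde W_j)^2$, and put $\hat e_j=\tilde V_j+\hat b^{\sf T}\tilde W_j$. With $\mathcal M_j(z)=\prod_i\mathcal M(a_iz)$, define the polynomial
$$\Psi_k(\theta)=\frac1J\sum_{j=1}^J\frac{\partial^k}{\partial z^k}\bigg|_{z=0}\frac{\exp(z\hat e_j/\sigma)}{\mathcal M_j(\theta z)} . \tag{3}$$
Let $\hat\theta$ be the real root of $\Psi_k$ nearest to the positive root of $\Psi_2$. Set $\hat\tau=\sigma\hat\theta$ and $\hat\beta=-(1,\hat b^{\sf T})^{\sf T}/\hat\tau$.

#### 2.2.2 Step II: Annotation

This step uses records independent of those used in Step I. Write $\hat U=V+\hat b^{\sf T}W$.

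*(a) Without smoothing.* For $|t|\le1$, solve
$$\sum_{i=1}^n\left[F\{(a-\hat U_i)/\hat\tau\}-I(T_i\le t)\right]=0 \tag{4}$$
for $a\in[-\infty,\infty]$. Let $\hat H(t)$ be the projection of the solution on $[-3,3]$. This function is nondecreasing. Annotate a new patient by $\hat T=\inf\{t\in[-1,1]:\hat H(t)\ge\hat U\}$, with $\inf\emptyset=1$.

*(b) With smoothing.* Let $\phi$ be smooth and nondecreasing, equal to the identity on $[-3/2,3/2]$, and constant on each side of $(-2,2)$. Then $Y_i=\phi(T_i)$ is observed. Put
$$h=\max\{(\sigma^2/n)^{1/(2q+1)},\,n^{-1}\}.$$
For a new patient, let $u$ be the projection of $\hat U$ on $[-3,3]$. For $R=h,2h,4h,\dots$ with $R\le1/2$, divide $[u,u+R]$ into $2q$ equal parts. Take the first $R$ for which every odd-numbered part contains at least $\lceil nh\rceil$ of the $\hat U_i$. If there is none, set $\hat T=0$.

Without looking at the $Y_i$, form $\lceil nh\rceil$ disjoint groups, each with one point from each odd-numbered part. Interpolate the pairs $(\hat U_i,Y_i)$ of each group by a polynomial of degree below $q$. Let $\hat P$ be the average of these polynomials, and set
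$$\hat T=(D_{\hat\tau}^{-1}\hat P)(u),\qquad D_\tau^{-1}P=\sum_{j\ge0}\frac{(-1)^j(\pi\tau)^{2j}}{(2j+1)!}P^{(2j)} . \tag{5}$$
On polynomials, $D_\tau^{-1}$ inverts the operator $D_\tau P(v)=EP(v+\tau\varepsilon)$, because its symbol is $1/\mathcal M(\tau z)$.

### 2.3 Evaluation of Prediction Performance

An annotator is a function $\hat T$ of $(Z,C)$, and it reports $\hat X=\min(\hat T,C)$. We use the APE of Liang et al. (2022), restricted to the window $[-1,1]$:
$$\operatorname{APE}(\hat T)=E\int_{-1}^1|I(\hat X>t)-I(X>t)|\,dt .$$
The expectation is over a new patient. For every $t$, the expected integrand is minimized by the conditional median $g(U)$. The excess APE is therefore
$$\mathcal E(\hat T)=\operatorname{APE}(\hat T)-\operatorname{APE}\{g(U)\}=E\int_{-1}^1I(C>t)\tanh\left\{\frac{|H(t)-U|}{2\tau}\right\}I\{t\text{ is between }\hat T\text{ and }g(U)\}\,dt . \tag{6}$$
Returning to the original time scale inserts the weight $e^t$ and changes (6) only by a bounded factor. For the effect vector we use the relative error
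$$\operatorname{err}(\hat\beta)=\|\hat\beta-\beta\|/\|\beta\| .$$

## 3 Asymptotic Results

Fix an integer $q\ge1$ and a constant $L$ that is sufficiently large in terms of the dimension of $W$. Let $\sigma=\sigma_n$ be any sequence in $(0,1]$. The class $\mathcal P_q(\sigma)$ consists of the laws that satisfy (1) and the following conditions.

**(C1)** $C$ is independent of $(T,Z)$, and $\operatorname{pr}(C\ge2)\ge1/L$.

**(C2)** $H\in C^q(\mathbb R)$, $H'\ge1/L$, and $|H^{(j)}|\le L$ for $1\le j\le q$. Also $|H|\le3$ on $[-2,2]$.

**(C3)** $\|Z\|\le L$, $\|b\|\le L$, and the eigenvalues of $\operatorname{cov}(W)$ are at least $1/L$. The conditional density $p(u\mid w)$ of $U$ given $W$ is at most $L$, is $L$-Lipschitz in $u$, and is at least $1/L$ for $|u|\le4$.

**(C4)** $\sigma/2\le\tau\le\sigma$.

Condition C1 says that a fraction of the patients are followed beyond the window. Conditions C2 and C3 say that the baseline is smooth and that events occur throughout the window. Under these conditions $\|\beta\|\asymp1/\sigma$. Moreover
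$$\operatorname{APE}\{g(U)\}=\int_{-1}^1\operatorname{pr}(C>t)\,EF\{-|H(t)-U|/\tau\}\,dt\asymp\sigma .$$

All $O_p$ and $o_p$ statements are uniform over $\mathcal P_q(\sigma)$, and all suprema are over this class. The symbol $c$ denotes a positive constant free of $n$ and $\sigma$. Every lower bound remains true if the law of $(Z,C)$ is known, and hence with any number of unlabeled records.

Define
$$R_n=\begin{cases}n^{-1},&\sigma\ge n^{-1/(2q-1)},\\[2pt] (\sigma^{2q-1}n^{-2q})^{1/(2q+1)},&n^{-q}\le\sigma<n^{-1/(2q-1)},\\[2pt] n^{-q},&\sigma<n^{-q}.\end{cases}$$

**Theorem 1.** *Under Conditions C1–C4, there is a procedure with $\mathcal E(\hat T)=O_p(R_n)$. For large $n$, every procedure satisfies*
$$\sup\operatorname{pr}\{\mathcal E(\hat T)\ge cR_n\}\ge1/8 .$$

Call a procedure *order equivariant* if, when $C\equiv2$, replacing every $X_i$ by $\chi(X_i)$ replaces $\hat T$ by $\chi(\hat T)$. Here $\chi$ is any increasing bijection of $\mathbb R$ that is the identity outside $[-1,1]$. The fitted median of the NPMLE is an example, with any order-based convention for samples in which the maximizer does not exist.

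**Corollary 1.** *For every $\sigma$ there is a single law in $\bigcap_q\mathcal P_q(\sigma)$, with $H(t)=t$, under which every order equivariant procedure satisfies $\operatorname{pr}\{\mathcal E(\hat T)\ge c/n\}\ge1/8$ for large $n$.*

The choice $H(t)=t$ is the log-logistic model, the family used in the simulations of Liang et al. (2022). For $q\ge2$, order equivariant rules thus lose an unbounded factor once $\|\beta\|\gg n^{1/(2q-1)}$.

To describe the estimation of $\beta$, let $\Lambda$ be the distribution function of a product of $q$ independent uniform variables on $[0,1]$. Thus $\Lambda(x)=1$ for $x\ge1$, and
$$\Lambda(x)=x\sum_{j=0}^{q-1}\frac{\{\log(1/x)\}^j}{j!},\qquad0<x\le1 .$$
Note that $\Lambda(x)/x$ is nonincreasing. The effective sample size is
$$K_n=n\Lambda(n^q\sigma).$$

**Theorem 2.** *Assume Conditions C1–C4.*

*(i) For large $n$, every estimator satisfies $\sup\operatorname{pr}\{\operatorname{err}(\hat\beta)\ge c\min(1,K_n^{-1/2})\}\ge1/4$.*

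*(ii) If $K_n\to\infty$, then for every $\eta>0$ there is an estimator with $\operatorname{err}(\hat\beta)=O_p(K_n^{-1/2+\eta})$. For $q=1$ one may take $\eta=0$.*

*(iii) An estimator with $\operatorname{err}(\hat\beta)=o_p(1)$ exists if and only if $\sigma n^{q+1}(\log n)^{q-1}\to\infty$.*

Since $K_n=n$ for $\sigma\ge n^{-q}$, one might expect root-$n$ consistency throughout that range. This is correct only for $q=1$.

**Theorem 3.** *Under Conditions C1–C4, an estimator with $\operatorname{err}(\hat\beta)=O_p(n^{-1/2})$ exists if and only if*
$$\liminf_{n\to\infty}n\sigma>0\quad\text{when }q=1,\qquad\qquad\liminf_{n\to\infty}\frac{\log(n^q\sigma)}{\log n}>0\quad\text{when }q\ge2 .$$

For example, take $q=2$. Smoothing starts to improve the order of the excess APE at $\|\beta\|\asymp n^{1/3}$. Root-$n$ consistency ends at $\|\beta\|=n^{2-o(1)}$, and consistency ends at $\|\beta\|\asymp n^3\log n$.

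## 4 Discussion

For fixed $\beta$, no finite degree of smoothness and no amount of unlabeled data reduces the minimax excess APE below order $1/n$. A gain in order requires strong features, and then it also requires using the spacings of the event times.

The two thresholds for $\beta$ have different causes. When $\sigma\ll n^{-q}$, the noise is visible only in groups of $q+1$ event times whose distances have an unusually small product. There are about $K_n$ such groups, and the many ways for a product to be small account for the logarithm. Root-$n$ consistency fails earlier because rapid oscillations of the baseline can imitate a change in the scale of logistic noise.

The results have several limits. For $q\ge2$, Theorem 2 leaves a factor $K_n^\eta$ between the bounds, and Theorem 3 shows that this factor cannot always be replaced by a constant. Our procedures use $q$ and the order of $\|\beta\|$. They are designed to establish rates, and we do not claim that the B-spline likelihood estimator of MATA attains those rates. Finally, like the PO theory of Liang et al. (2022), our results take the features as given.

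# Appendices

Appendix A proves the upper bounds for $\beta$. Appendix B proves Theorem 1 and Corollary 1. Appendix C proves the lower bounds for $\beta$. The notation $\lesssim$ hides constants free of $n$, $\sigma$ and the law in $\mathcal P_q(\sigma)$.

**Convention for upper bounds.** With probability tending to one, at least $n/(2L)$ patients have $C\ge2$. By C1 they provide independent copies of $(Z,\min(T,2))$, which we split equally between Steps I and II. Multiplying $n$ by a constant changes $R_n$ and $K_n$ by bounded factors, and does not affect the conditions of Theorem 3. We therefore write $n$ for the size of each half. By C3, the density of $U+\tau\varepsilon$ is at most $L$ everywhere and at least $c$ on $[-3,3]$.

**Convention for lower bounds.** Take $C\equiv2$ and $b=0$. Let $W$ consist of independent random signs. Let $V=U$ be independent of $W$ with density $p_0$, where $\sqrt{p_0}$ is smooth, supported in $[-6,6]$ and positive on $[-4,4]$. Conditions C1 and C3 hold for large $L$, and the law of $(Z,C)$ never varies. We reveal the uncensored times, which can only help the statistician.

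## Appendix A: Convergence Rates in Step I

**Lemma A1.** *Let $K'=\min(n,n^2\sigma)\to\infty$. The estimator of Step I(a) satisfies $\|\hat b-b\|+|\hat\tau-\tau|=O_p(\sigma/\sqrt{K'})$.*

*Proof.* Put $D_{ij}=(U_i-U_j)/\tau$ and $\zeta_{ij}=(D_{ij},(W_i-W_j)^{\sf T})^{\sf T}$. Write a candidate in (2) as $(1+\lambda_0)\beta-(0,\lambda_1^{\sf T})^{\sf T}$, and let $\lambda=(\lambda_0,\lambda_1^{\sf T})^{\sf T}$. The exponent in (2) becomes $D_{ij}+\lambda^{\sf T}\zeta_{ij}$. The candidate has scale $\tau/(1+\lambda_0)$ and direction $b+\tau\lambda_1/(1+\lambda_0)$. It suffices to show that $\hat\lambda=O_p(1/\sqrt{K'})$.

The gradient at $\lambda=0$ is the average of $w_{ij}F(D_{ij})\zeta_{ij}$. The PO model gives $E(w_{ij}\mid Z_i,Z_j)=e^{-D_{ij}}E(w_{ji}\mid Z_i,Z_j)$. Since $e^{-D}F(D)=F(-D)$, the terms $(i,j)$ and $(j,i)$ cancel in expectation. So the gradient has mean zero.

On $\|\lambda\|\le1$, the Hessian dominates $c$ times the average of $w_{ij}I(|D_{ij}|\le1)\zeta_{ij}\zeta_{ij}^{\sf T}$. To bound the mean of this kernel from below, restrict to $|g(U_i)|\le1/2$. Integration over $|t-g(U_i)|\le\tau/2$ gives $E(w_{ij}\mid Z_i,Z_j)\ge c\sigma$ when $|D_{ij}|\le1$. On this region, the density of $(U_i,D_{ij})$ given $(W_i,W_j)$ is at least $\tau/L^2$. The mean therefore dominates $c\sigma^2\operatorname{diag}\{1,\operatorname{cov}(W)\}$.

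By (1), $w_{ij}\le L\tau(\varepsilon_j-\varepsilon_i-D_{ij})_+$. Considering $D_{ij}>0$ and $D_{ij}\le0$ separately shows that both kernels have norm
$$\lesssim\sigma(1+|\varepsilon_i|+|\varepsilon_j|)^4(1+|D_{ij}|)^{-2}.$$
Given one patient and the other patient's error, $D_{ij}$ has density at most $L\tau$. Hence each kernel has second moment $O(\sigma^3)$, and its conditional mean given one patient has second moment $O(\sigma^4)$. Both averages have variance $O(\sigma^4/n+\sigma^3/n^2)=O(\sigma^4/K')$.

Thus the gradient is $O_p(\sigma^2/\sqrt{K'})$. With probability tending to one, the eigenvalues of the Hessian are at least $c\sigma^2$ on the unit ball. Convexity gives the claim. ∎

**Lemma A2.** *Let $\sigma\le1/n$ and $n\Lambda(x)\to\infty$, and put $s=xn^{-q}$. Step I(b) gives*
$$\|\hat b-b\|=O_p\left[(\sigma+s)\{n\Lambda(x)\}^{-1/2}\right].$$
*If also $s/\sigma\to0$, then for fixed even $k$,*
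$$|\hat\tau/\tau-1|=O_p\left[\{n\Lambda(x)\}^{-1/2}+(s/\sigma)^k\right].$$

*Proof.* Since $\operatorname{pr}(n'>n)\to0$, we may treat the sample as a Poisson sample. The cells are then independent.

*Number of selected cells.* The density of $T$ is bounded above and below on $[0,1]$. So a cell contains exactly $q+1$ times with probability at least $c$, and their rescaled positions then have a density bounded below. For independent uniform positions, given the first, the $q$ distances from it are independent and stochastically smaller than uniform variables. Each cell is therefore selected with probability at least $c\Lambda(x)$. Hence $cn\Lambda(x)\le J\le n$ with probability tending to one.

*Contrasts.* Condition on the times in $[0,1]$. In a selected cell, $\max_i|a_i|=1$ and $\sum_ia_i=0$. The quantity $r_j=\sum_ia_iH(T_i)$ is $\rho$ times a divided difference of order $q$, so $|r_j|\le Ls$. Also
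$$e_j:=\tilde V_j+b^{\sf T}\tilde W_j=r_j-\tau\sum_ia_i\varepsilon_i .$$

The pairs $(W_i,\varepsilon_i)$ are conditionally independent. Relative to the unconditional law of $(W,\varepsilon)$, the $i$th pair has density proportional to $p\{H(T_i)-\tau\varepsilon\mid w\}$. Define a reference law with density proportional to $p\{H(t_j)\mid w\}$, where $t_j$ is the center of the cell. By C2, C3 and $\sigma\le1/n$, the normalized densities differ by $O\{(1+|\varepsilon|)/n\}$. Consequently, any polynomial in the cell's pairs, with bounded degree and coefficients, has conditional mean within $O(1/n)$ of its reference mean.

Under the reference law the $W_i$ are identically distributed, with covariance dominating $L^{-2}\operatorname{cov}(W)$. The $\varepsilon_i$ are standard logistic and independent of them.

*Direction.* It follows that the conditional mean of $\tilde W_j\tilde W_j^{\sf T}$ has eigenvalues at least $c$. The vector $\tilde W_je_j$ has conditional mean $O\{(\sigma+s)/n\}$ and second moment $O\{(\sigma+s)^2\}$. Now
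$$\hat b-b=-\Big(\sum_j\tilde W_j\tilde W_j^{\sf T}\Big)^{-1}\sum_j\tilde W_je_j ,$$
so Chebyshev's inequality gives $\|\hat b-b\|=O_p\{(\sigma+s)J^{-1/2}\}$.

*Scale.* Suppose that $s/\sigma\to0$, and let $\theta_0=\tau/\sigma$. Then $\max_j|\hat e_j-e_j|/\sigma=O_p(J^{-1/2})$. Each summand of (3) is a polynomial in $(\hat e_j/\sigma,\theta)$ with bounded degree and coefficients. Replace $\hat e_j$ by $e_j$, apply Chebyshev's inequality, and pass to the reference law. This shows that every coefficient of $\Psi_k$ is within $O_p(J^{-1/2})$ of the corresponding coefficient of
$$\bar\Psi_k(\theta)=\frac1J\sum_j\frac{\partial^k}{\partial z^k}\bigg|_{z=0}e^{zr_j/\sigma}\frac{\mathcal M_j(\theta_0z)}{\mathcal M_j(\theta z)} .$$
Let $\kappa_k$ be the $k$th cumulant of $\varepsilon$. It is positive for even $k$, because $\log\mathcal M(z)=-\sum_{m\ge1}\log(1-z^2/m^2)$. Differentiation gives
$$\bar\Psi_k(\theta_0)=\frac1J\sum_j(r_j/\sigma)^k,\qquad\bar\Psi_k'(\theta_0)=-k\kappa_k\theta_0^{k-1}\frac1J\sum_j\sum_ia_i^k+O(s/\sigma).$$
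In each cell $\sum_ia_i^k\ge1$, and $\bar\Psi_k''$ is bounded on $[0,2]$. So, with probability tending to one, $\Psi_k'\le-c$ on a neighborhood of $\theta_0$ of fixed radius. The polynomial $\Psi_k$ then has exactly one root there, at distance $O_p\{J^{-1/2}+(s/\sigma)^k\}$ from $\theta_0$.

The polynomial $\Psi_2$ is linear in $\theta^2$, so it has at most one positive root. That root is consistent, by the case $k=2$. Hence $\hat\theta$ is the root just found. ∎

### Proof of Theorem 2(ii) and of sufficiency in Theorem 3

If $\sigma\ge1/n$ or $q=1$, then $K'=K_n$, and Lemma A1 gives $\operatorname{err}(\hat\beta)=O_p(K_n^{-1/2})$. This proves both assertions in these cases.

Otherwise apply Lemma A2 with $x=\min\{1,n^q\sigma K_n^{-1/(2k)}\}$. Then $(s/\sigma)^k\le K_n^{-1/2}$. Since $\Lambda(x)/x$ is nonincreasing, $n\Lambda(x)\ge K_n^{1-1/(2k)}$. Therefore $\operatorname{err}(\hat\beta)=O_p(K_n^{-1/2+1/(4k)})$, and $k$ may be taken as large as we wish.

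If $\sigma\ge n^{-q+\eta}$ and $2k\ge1/\eta$, then $K_n=n$ and $x=1$. The same lemma now gives $O_p(n^{-1/2})$. ∎

## Appendix B: Annotation Error

### Proof of the upper bound in Theorem 1

We condition on Step I and work on an event where its $O_p$ bounds hold with a fixed constant. Such an event has probability arbitrarily close to one. By Markov's inequality, it suffices to show that the conditional mean of $\mathcal E(\hat T)$ is $O(R_n)$.

**Case 1: $\sigma\ge n^{-1/(2q-1)}$.** Use Steps I(a) and II(a). Since $\sigma\ge1/n$, Lemma A1 gives
$$\delta:=L\|\hat b-b\|+|\hat\tau-\tau|\lesssim\sigma/\sqrt n .$$
Fix $t$, and let $a=H(t)+y\le3$ with $y>0$. A summand of (4) has mean
$$\operatorname{pr}(\hat U+\hat\tau\varepsilon\le a)-\operatorname{pr}\{U+\tau\varepsilon\le H(t)\}\ge cy-O(\delta).$$
Here we condition on $(W,\varepsilon)$ and use the bound on $p(u\mid w)$ to remove the hats.

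Let $\varepsilon'$ be an independent copy of $\varepsilon$. The summand is bounded by one. Its absolute mean is at most the probability that $I(\hat U+\hat\tau\varepsilon'\le a)$ and $I\{U+\tau\varepsilon\le H(t)\}$ differ, which is $O(\sigma+y)$. For $y$ above a constant multiple of $\delta$, Bernstein's inequality gives
$$\operatorname{pr}\{\hat H(t)>H(t)+y\}\le\exp\{-cny^2/(\sigma+y)\}.$$
This probability is zero if $a>3$. The lower tail is treated in the same way. Hence $e(t)=|\hat H(t)-H(t)|+\delta$ satisfies
$$Ee(t)^2\lesssim\delta^2+\sigma/n+n^{-2}\lesssim\sigma/n .$$

If $t\in(-1,1)$ is strictly between $\hat T$ and $g(U)$, then $|U-H(t)|\le e(t)$. Since $U$ has a bounded density, (6) gives $\mathcal E(\hat T)\lesssim\sigma^{-1}\int_{-1}^1e(t)^2dt$. This has mean $O(1/n)$.

**Case 2: $\sigma<n^{-1/(2q-1)}$.** Use Step II(b). In this range $h\to0$, and
$$\sigma\le h,\qquad\sigma^2/(nh)\le h^{2q},\qquad n^{-q}\le h^q .$$
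If $\sigma\ge1/n$, take $(\hat b,\hat\tau)$ from Step I(a). Otherwise take $\hat b$ from Step I(b) with $x=1$, and put $\hat\tau=0$. Lemmas A1 and A2 give $\sup|\hat U-U|\lesssim h^q$, $|\hat\tau^2-\tau^2|\lesssim h^q$ and $|\hat\tau|\lesssim\sigma$.

Let $\Gamma=\phi\circ g$. This function is bounded, has $q$ bounded derivatives, and is constant on each side of $(-3,3)$. Moreover $Y_i=\Gamma(U_i+\tau\varepsilon_i)$.

Fix $u\in[-3,3]$. For large $n$, the density of $\hat U$ is at least $1/L$ on $[u,u+1/2]$. Since $nh\ge1$, Chernoff's bound shows that the choice $R=2^jh$ fails with probability $\lesssim\exp(-c2^j)$. So $R^{2q}$ has mean $O(h^{2q})$ on the event that some choice succeeds. All choices fail with probability $O(e^{-c/h})=O(h^{2q})$.

Let $P$ be the Taylor polynomial of $\Gamma$ at $u$ of degree $q-1$. Given the features, each selected $Y_i$ has mean $D_\tau P(\hat U_i)+O(R^q)$ and variance $O(\sigma^2)$. The nodes in a group are at least $R/(2q)$ apart. The Lagrange formula and the independence of the groups give, for $0\le j<q$,
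$$E\left[R^{2j}\{(\hat P-D_\tau P)^{(j)}(u)\}^2\,\middle|\,Z_1,\dots,Z_n\right]\lesssim R^{2q}+\sigma^2/(nh).$$
Next,
$$\hat T-\Gamma(u)=D_{\hat\tau}^{-1}(\hat P-D_\tau P)(u)+(D_{\hat\tau}^{-1}-D_\tau^{-1})D_\tau P(u).$$
The preceding bound controls the first term, because $|\hat\tau|\lesssim R$. By (5), the second term is $O(|\hat\tau^2-\tau^2|)$. For a new patient, $|\Gamma(u)-\Gamma(U)|\lesssim h^q$. Therefore $e=|\hat T-\Gamma(U)|$ has $Ee^2\lesssim h^{2q}$.

The integral in (6) is $O\{\min(e,e^2/\sigma)\}$, as three cases show.

- If $e\ge1/2$, the integral is at most 2.
- If $e<1/2$ and $|g(U)|>3/2$, then $\hat T$ and $g(U)$ lie on the same side of the window, so the integral vanishes.
- Otherwise $\Gamma(U)=g(U)$. The integrand is supported on an interval of length at most $e$, and is at most $\min(1,Le/\sigma)$.

The mean of $\mathcal E(\hat T)$ is thus $O\{\min(h^q,h^{2q}/\sigma)\}=O(R_n)$. ∎

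### Proof of the lower bound in Theorem 1

Take $\tau=\sigma$ and a small constant $c_0$. In the three ranges defining $R_n$, let $h_0$ equal $\sigma$, $(\sigma^2/n)^{1/(2q+1)}$ and $c_0/n$, respectively. Divide $[-1,1]$ into $m=\lceil2/h_0\rceil$ cells $[t_j,t_j+h]$, where $h=2/m\asymp h_0$. Put $A=c_0\sqrt{\sigma/n}$ in the first range and $A=c_0h^q$ in the others. In every case $A\lesssim c_0h^q$.

Let $\varphi$ be smooth with values in $[0,1]$, supported in $[0,1]$, and equal to one on $[1/3,2/3]$. For $\omega\in\{0,1\}^m$, put
$$H_\omega(t)=t+A\sum_j\omega_j\varphi\{(t-t_j)/h\}.$$
For small $c_0$, Condition C2 holds and $1/2\le H_\omega'\le3/2$.

The conditional density of $T$ is $\sigma^{-1}H_\omega'(t)f[\{H_\omega(t)-U\}/\sigma]$. Changing $\omega_j$ changes it only in cell $j$, which has probability $O(h)$. There its logarithm changes by $O(A/h+A/\sigma)$. The squared Hellinger distance between the two samples is therefore
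$$\lesssim nh\min\{1,(A/h+A/\sigma)^2\}\lesssim c_0 .$$
For the last step, use $h\gtrsim\sigma$ and $nhA^2/\sigma^2\lesssim c_0^2$ in the first two ranges, and $nh\le c_0$ in the third. For small $c_0$, the total variation distance is at most $1/2$.

The contribution of cell $j$ to (6) depends on $\omega$ only through $\omega_j$. Call it $\mathcal E_j(\hat T;\omega_j)$. Suppose that $t$ is in the middle third of the cell and $U\in(t+A/3,t+2A/3)$. Then $t$ lies between the two possible values of $g(U)$, and the weight in (6) is at least $\tanh\{A/(6\sigma)\}$ under both. Hence every annotator satisfies
$$\mathcal E_j(\hat T;0)+\mathcal E_j(\hat T;1)\ge2\gamma,\qquad\gamma=chA\min(1,A/\sigma).$$

Let $\hat\omega_j$ minimize $\mathcal E_j(\hat T;\cdot)$, and let $d$ be the Hamming distance from $\hat\omega$ to $\omega$. Then $\mathcal E(\hat T)\ge\gamma d$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that $\max_\omega E_\omega d\ge m(1-v)/2$ if neighboring laws are within total variation distance $v$. So $E_\omega d\ge m/4$ for some $\omega$. Since $d\le m$, this gives $\operatorname{pr}_\omega(d\ge m/8)\ge1/8$. Finally, $\gamma m\asymp A\min(1,A/\sigma)\asymp R_n$. ∎

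### Proof of Corollary 1

Use the preceding construction with $q=1$, for which $R_n=1/n$ at every $\sigma$. Data under $H_\omega$ are obtained by applying $H_\omega^{-1}$ to times generated under $H(t)=t$. For an order equivariant procedure, the fitted annotator is transformed in the same way.

The substitution $t'=H_\omega(t)$ in (6) shows that the excess APE under $H_\omega$ is at most twice the excess APE under the identity, sample by sample. The lower bound therefore holds at $H(t)=t$, with half the constant. ∎

## Appendix C: Lower Bounds for the Effect Vector

We use three elementary facts.

**(F1)** Suppose that a smooth family of densities has Fisher information at most $\mathcal I$ on a parameter interval of length $\eta$. By the Cauchy–Schwarz inequality, its endpoints are within total variation distance $\eta\sqrt{\mathcal I}/2$.

**(F2)** Consider two mixtures of $n$-sample laws from $\mathcal P_q(\sigma)$ with $b=0$. Let one have $\tau=\sigma$ and the other $\tau=\sigma e^{-\eta}$, where $\eta\le\log2$. No vector has relative error below $\eta/4$ for both values of $\beta$. So if the mixtures are within total variation distance $1/2$, every estimator has $\sup\operatorname{pr}\{\operatorname{err}(\hat\beta)\ge\eta/4\}\ge1/4$.

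**(F3)** Put $z=H(T)$, so that the informative data are $(T,V)=(g(z),z-\tau\varepsilon)$. The pair $(z,\varepsilon)$ has density $p_0(z-\tau\varepsilon)f(\varepsilon)$. Define the *reversed model* by giving it density $p_0(z)f(\varepsilon)$ instead. Since $(\sqrt{p_0})'$ is square integrable, the squared Hellinger distance between the two $n$-sample laws is $O(n\sigma^2)$, uniformly in $H$. When $\sigma\le1/n$, we may therefore work in the reversed model at a cost of $o(1)$ in total variation.

### A multiscale prior

Let $\chi$ be smooth, equal to one on $[-1,1]$ and zero outside $(-2,2)$. Put $\varphi_m(y)=y^m\chi(y)$. For a bounded array $\xi$, define
$$G_\xi(y)=\sum_{\ell\ge0}2^{-\ell(q+1/2)}\sum_{r\in\mathbb Z}\sum_{m=0}^q\xi_{\ell rm}\varphi_m(2^\ell y-r),\qquad H_\xi(t)=t+c_0n^{-q}G_\xi(nt).$$
At each level, a bounded number of terms are nonzero at any point. For $\|\xi\|_\infty\le1$, the series and its first $q$ derivatives converge uniformly and are uniformly bounded. So $H_\xi$ satisfies C2 for a small constant $c_0$.

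Let the coordinates of $\xi$ be independent with density $\pi_0(v)=\cos^2(\pi v/2)$ on $[-1,1]$. This density is continuously differentiable on $\mathbb R$, and its score $s_\pi=\pi_0'/\pi_0$ has a finite second moment.

Given distinct times, put $y_i=nT_i$. Let $d_{i1}\le d_{i2}\le\cdots$ be the ordered values of $\min(1,|y_i-y_j|)$ for $j\ne i$. Define
$$\rho_i=d_{i1}\cdots d_{iq}\,d_{i,q+1}^{3/4}.$$

**Lemma A3.** *For each $i$ there are a level $\ell$ and an array $v_i$, both depending only on the times, with the following properties. The array is supported on the $q+1$ coordinates $(\ell,\lfloor2^\ell y_i\rfloor,m)$, and*
$$G_{v_i}(y_j)=I(i=j)\ \text{ for all }j,\qquad\|v_i\|_1+\sum_j|G_{v_i}'(y_j)|\lesssim2^{-\ell/4}/\rho_i .$$

*Proof.* Put $d=d_{i,q+1}$. Choose $\ell$ with $d/8<2^{-\ell}\le d/4$, and let $r=\lfloor2^\ell y_i\rfloor$. At most $q$ indices $j\ne i$ have $|y_j-y_i|<d$. Let $P(y)$ be the product of $(y-y_j)/(y_i-y_j)$ over those indices.

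The function $P(y)\chi(2^\ell y-r)$ equals one at $y_i$ and vanishes for $|y-y_i|\ge3d/4$. It therefore vanishes at every other $y_j$. Expanding $P$ in powers of $2^\ell y-r$ writes this function as $G_{v_i}$.

For the indices in the product, $|2^\ell y_j-r|\le9$. The coefficients of the expansion are thus $O\{\prod_{m=1}^q(d/d_{im})\}$, and
$$\|v_i\|_1\lesssim d^{-q-1/2}\prod_{m=1}^q(d/d_{im})=d^{1/4}/\rho_i .$$
Finally, $\|G_{v_i}'\|_\infty\lesssim\|v_i\|_1$, and at most $q+1$ of the $y_j$ lie in the support of $G_{v_i}$. ∎

**Lemma A4.** *In the reversed model, for $0<x\le1$,*
$$\operatorname{pr}(\rho_1\le x\mid\xi,T_1)\lesssim\Lambda(x),\qquad E\{\rho_1^{-2}I(\rho_1>x)\mid\xi,T_1\}\lesssim\Lambda(x)/x^2 .$$

*Proof.* Given $(\xi,T_1)$, the distances $|y_j-y_1|$ are independent with densities $O(1/n)$. The first bound is trivial for $x\ge1$, so let $x<1$. On the event $\rho_1\le x$, some number $m\ge1$ of $d_{11},\dots,d_{1,q+1}$ are below one. Take a union bound over $m$ and over the at most $n^m$ choices of neighbors.

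For $m\le q$, the contribution is at most a constant times the volume of $\{u\in[0,1]^m:u_1\cdots u_m\le x\}$. This volume is at most $\Lambda(x)$. For $m=q+1$, the contribution is at most a constant times
$$\int_0^1\Lambda(xu^{-3/4})\,du\le\Lambda(x)\int_0^1u^{-3/4}du=4\Lambda(x).$$
This proves the first bound.

The second expectation is at most $\int_x^\infty2y^{-3}\operatorname{pr}(\rho_1\le y\mid\xi,T_1)\,dy$. Apply the first bound and $\Lambda(y)\le y\Lambda(x)/x$. ∎

### Proof of Theorem 2(i) and (iii)

By (F1)–(F3), part (i) follows if we exhibit a family whose Fisher information for $\log\tau$ is $O(K_n)$ on $\tau\in[\sigma/2,\sigma]$. Indeed, we can then take $\eta=c\min(1,K_n^{-1/2})$.

If $\sigma>n^{-q}$, fix $H(t)=t$ in the original model. The information is $O(n)=O(K_n)$.

Now let $x=n^q\sigma\le1$. Use the reversed model, mixed over the prior on $\xi$. Given $\xi$, the data have density
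$$\Phi(\xi)=\prod_ip_0\{H_\xi(T_i)\}\,H_\xi'(T_i)\,\tau^{-1}f(\varepsilon_i),\qquad\varepsilon_i=\{H_\xi(T_i)-V_i\}/\tau .$$
The score of the mixture for $\log\tau$ is
$$-\sum_iE\{1+\varepsilon_i\psi(\varepsilon_i)\mid\text{data}\}. \tag{A.1}$$

Fix the data, and differentiate in $\xi$ in the direction $n^qv_i/c_0$. By Lemma A3, the derivative of $\tau\varepsilon_j$ is $I(i=j)$. Let $\pi_i$ be the prior density of the $q+1$ coordinates involved. The logarithmic derivative of $\Phi\pi_i$ is $\psi(\varepsilon_i)/\tau+S_i$, where
$$S_i=\frac{n^q}{c_0}\sum_{\ell,r,m}(v_i)_{\ell rm}\,s_\pi(\xi_{\ell rm})+n\sum_j\frac{G_{v_i}'(y_j)}{H_\xi'(T_j)}+\frac{p_0'}{p_0}\{H_\xi(T_i)\}.$$
In these coordinates, $\tau\varepsilon_i\Phi\pi_i$ is continuously differentiable with compact support. Its directional derivative therefore integrates to zero. Integrating over the remaining coordinates as well gives
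$$E\{1+\varepsilon_i\psi(\varepsilon_i)+\tau\varepsilon_iS_i\mid\text{data}\}=0 . \tag{A.2}$$

The event $\rho_i>x$ is determined by the data. Apply (A.2) on this event. The score (A.1) becomes $E(\sum_iB_i\mid\text{data})$, where
$$B_i=\tau\varepsilon_iS_iI(\rho_i>x)-\{1+\varepsilon_i\psi(\varepsilon_i)\}I(\rho_i\le x).$$
In the reversed model, the $\varepsilon_i$ are independent of $(\xi,T_1,\dots,T_n)$. The $S_i$ and $\rho_i$ are functions of the latter variables. Given those variables, the $B_i$ are independent with mean zero, since $E\varepsilon=0$ and $E\varepsilon\psi(\varepsilon)=-1$. Jensen's inequality bounds the information by
$$nEB_1^2\lesssim n\sigma^2E\{S_1^2I(\rho_1>x)\}+n\operatorname{pr}(\rho_1\le x). \tag{A.3}$$

To bound $S_1$, define
$$S^*(\xi,t)=1+\sum_{\ell\ge0}2^{-\ell/4}\sum_{m=0}^q|s_\pi(\xi_{\ell,\lfloor2^\ell nt\rfloor,m})| .$$
For fixed $t$, Minkowski's inequality gives $ES^*(\xi,t)^2\lesssim1$. Given $\xi$, the density of $T_1$ is uniformly bounded and supported in $[-7,7]$. Hence $ES^*(\xi,T_1)^2\lesssim1$. By Lemma A3,
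$$|S_1|\lesssim n^qS^*(\xi,T_1)/\rho_1+|(p_0'/p_0)(z_1)| ,$$
where $z_1=H_\xi(T_1)$ has density $p_0$. The last term has a finite second moment. Condition on $(\xi,T_1)$ and apply Lemma A4. The right side of (A.3) is then
$$\lesssim n\sigma^2\{n^{2q}\Lambda(x)/x^2+1\}+n\Lambda(x)\lesssim n\Lambda(x)=K_n ,$$
because $\sigma^2\le x\le\Lambda(x)$. This proves (i).

By (i) and (ii), consistency is possible if and only if $K_n\to\infty$. For each fixed $A>0$,
$$n\Lambda\left[A/\{n(\log n)^{q-1}\}\right]\to A/(q-1)! .$$
Since $\Lambda$ is nondecreasing, $K_n\to\infty$ is equivalent to $\sigma n^{q+1}(\log n)^{q-1}\to\infty$. This proves (iii). ∎

### Proof of necessity in Theorem 3

Let $q=1$. If $\liminf n\sigma=0$, then $K_n=o(n)$ along a subsequence, and Theorem 2(i) excludes root-$n$ consistency.

Let $q\ge2$. We prove that for every $A\ge1$ there is an integer $k$ with the following property. For all large $n$ with $\sigma\le n^{-q+1/(8k)}$, every estimator satisfies
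$$\sup\operatorname{pr}\{\operatorname{err}(\hat\beta)\ge A/(4\sqrt n)\}\ge1/4 . \tag{A.4}$$
If the condition of the theorem fails, the inequality on $\sigma$ holds for infinitely many $n$, whatever the value of $k$. So (A.4) suffices.

*Approximating the scale score.* We have $f^{(j)}=f\,P_j(F)$, where $P_0=1$ and $P_{j+1}(v)=\{v(1-v)P_j(v)\}'$. The polynomial $P_j$ has degree exactly $j$, and $P_j\{F(\varepsilon)\}$ has mean zero for $j\ge1$. Since $F(\varepsilon)$ is uniform, the functions $f^{(j)}/f$ with $j\ge1$ span a dense subspace of the mean-zero functions in $L^2(f)$.

Put $\gamma=1/(4A^2)$. Choose $k$ and $\gamma_1,\dots,\gamma_k$ such that
$$S_0(y)=1+y\psi(y)+\sum_{j=1}^k(-1)^j\gamma_j\frac{f^{(j)}(y)}{f(y)}\qquad\text{satisfies}\qquad\int S_0^2f\le\gamma . \tag{A.5}$$
Below, the constants in $O_k(\cdot)$ depend only on these choices.

*The prior.* Let $a=n^{-1/(4k)}$, and let $\mu_0$ be uniform on $\{0,a/k,\dots,a\}$. Using divided differences, define a signed measure $\nu$ on this set by
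$$\int\Phi\,d\nu=\sum_{j=1}^k\gamma_j\,j!\,\Phi[0,a/k,\dots,ja/k].$$
For smooth $\Phi$, this equals $\sum_j\gamma_j\Phi^{(j)}(\xi_j^*)$ for some points $\xi_j^*\in[0,a]$. The measure $\nu$ has total mass zero and total variation $O_k(n^{1/4})$. For large $n$, therefore, $\mu_u=\mu_0+u\nu$ is a probability measure for all $0\le u\le A/\sqrt n$.

Fix a small $\kappa>0$. Let $\varphi$ be smooth with values in $[0,1]$, supported in $[0,1]$, and equal to one on $[\kappa,1-\kappa]$. At parameter $u$, take $\tau=\sigma e^{-u}$ and
$$H(t)=t-\sigma\sum_{r\in\mathbb Z}\xi_r\varphi(nt/\kappa-r),\qquad\xi_r\ \text{independent with law }\mu_u .$$
For fixed $\kappa$ and $0\le j\le q$, the $j$th derivative of $H(t)-t$ is $O(\sigma an^j)=o(n^{j-q})$. Thus C2 holds for large $n$.

Since $q\ge2$, we have $\sigma\le1/n$, and both $H(t)-t$ and $H'(t)-1$ are uniformly $o(1/n)$. Pass to the reversed model by (F3). Then replace the density $p_0(H)H'$ of $T$ by $p_0$. The squared Hellinger cost of this replacement is $o(n^{-2})$ per patient, so the total variation cost is $o(1)$.

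In the resulting model, the times have a law free of $u$ and are independent of all $\xi_r$ and $\varepsilon_i$. The remaining data are $Y_i=(T_i-V_i)/\sigma$. If $T_i$ lies in the $r$th cell, which has width $\kappa/n$, then
$$Y_i=\xi_r\varphi_i+e^{-u}\varepsilon_i,\qquad\varphi_i=\varphi(nT_i/\kappa-r).$$

*Information in one cell.* Given the times, the cells are independent. A cell with $m$ patients has density $\int\Phi\,d\mu_u$, where $\Phi(\xi)=\prod_ie^uf\{e^u(Y_i-\xi\varphi_i)\}$. Its score for $u$ is
$$\frac{\int\partial_u\Phi\,d\mu_u+\int\Phi\,d\nu}{\int\Phi\,d\mu_u}. \tag{A.6}$$
Every $f^{(j)}/f$ is bounded, so $|\Phi^{(j)}|=O_k(m^k)\Phi$ for $j\le k$. The values of $\Phi$ on $[0,a]$ differ by a factor of at most $e^{2ma}$. Hence (A.6) is
$$O_k\Big\{\sum_i(1+|Y_i|)+m^ke^{2ma}\Big\}.$$
For large $n$, the information in the cell is therefore $O_k(e^m)$.

If $m=1$ and $\varphi_i=1$, then (A.6) converges pointwise to $S_0(Y_i)$, uniformly in $u$. The density of $Y_i$ converges to $f$ and is $O(e^{-|y|})$. By dominated convergence and (A.5), the information in such a cell is at most $2\gamma$ for large $n$.

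*Total information.* The expected number of patients with $\varphi_i<1$ is $O(n\kappa)$. There are $O(n/\kappa)$ cells meeting $[-6,6]$. The count $m$ in each is binomial with mean $O(\kappa)$, so $E\{e^mI(m\ge2)\}=O(\kappa^2)$. The total Fisher information is thus at most $2\gamma n+O_k(n\kappa)$. Choose $\kappa$ so small that this is at most $3\gamma n$.

By (F1), the mixtures at $u=0$ and $u=A/\sqrt n$ are within total variation distance
$$A\sqrt{3\gamma}/2+o(1)=\sqrt3/4+o(1)<1/2 .$$
Now (F2) gives (A.4). ∎
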